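# Studený's axiom of conditional independence from the inequality of means

Claude

*Autonomous unpublished manuscript*

Studený's four-variable axiom of conditional independence is proved by cancelling four fractions and comparing an arithmetic with a geometric mean. No entropy is used. The proof covers the original case of finite spaces, and more generally every measure having a density with respect to a product of σ-finite measures. The same density computation gives Studený's identity between multiinformation and conditional mutual information on arbitrary measurable spaces, infinite values included. An example shows that the axiom, unlike the identity, can fail when there is no such density.

## Introduction

The paper [6] establishes an identity between multiinformation and conditional mutual information (formula (17) there, (3) below). From it the paper derives, for finite spaces, a new axiom of conditional independence relations (CIR's):

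$$
\begin{aligned}
&I(A;B|CD)\wedge I(C;D|A)\wedge I(C;D|B)\wedge I(A;B|\emptyset)\\
\Longleftrightarrow\quad&I(C;D|AB)\wedge I(A;B|C)\wedge I(A;B|D)\wedge I(C;D|\emptyset).
\end{aligned}\tag{A.3}
$$

This axiom refutes Pearl's completeness conjecture. We regard it as the main theorem of [6], but we also prove the identity in its full generality.

The simplest earlier proof of (A.3) known to us expands two sums of four conditional mutual informations into entropies or multiinformations and finds them equal. It then appeals to the information inequality and its case of equality. This is the method of [6], [8] and later accounts such as [3], [5]. It needs logarithms, their integrals, and the finiteness of those integrals.

All of these can be dispensed with. Each independence statement says that a certain ratio of densities equals 1, and the mean of that ratio never exceeds 1. The four ratios on either side of (A.3) have the same product. Finally, four positive random variables with product 1 and means at most 1 must all equal 1.

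The cancellation itself is the multiplicative form of formula (21) in [6], and product formulas of this kind were studied in [7], [8]. A different, linear-algebraic use of factorizations is made in [9]. Our contribution is to pass from the product formula directly to the independences by the inequality of means. We have not found this step, or the example of Section 5, in the literature.

For the identity our claim is more modest. The proof below avoids the regular conditional probabilities, the chain rule and the unproved Lemma 3 of [6]. Its underlying density computation is classical, however, and appears for marginally continuous measures in Chapter 2 of [8]. We only streamline it and cover all measures at once.

The first section fixes the definitions, and the second contains two short lemmas. The third proves the identity. The fourth, which does not use the third, proves the axiom and disproves Pearl's conjecture. The last section shows that the density assumption cannot be omitted; the other proofs do not depend on it.

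## 1. Basic definitions and notation

Throughout, $N$ is a finite nonempty set, $X_i$ $(i\in N)$ are arbitrary measurable spaces, and $P$ is a probability measure on their product. For $S\subset N$ we write $X_S=\prod_{i\in S}X_i$, and $P^S$ is the marginal of $P$ on $X_S$. The space $X_\emptyset$ has one point. The letters $A,B,C$, and in Section 4 also $D$, stand for disjoint subsets of $N$. Juxtaposition means union.

*Definition 1.* A probability measure $R$ on $X_{ABC}$ is the *conditional product* for the triplet $(A,B|C)$ if

$$
R(F\times G\times K)=\int_K P(F|z)\,P(G|z)\,dP^C(z)\tag{1}
$$

for all measurable $F\subset X_A$, $G\subset X_B$, $K\subset X_C$. Here $P(F|\cdot)$ and $P(G|\cdot)$ are any versions of the conditional probabilities given the coordinates in $C$. The statement $I(A;B|C)$ means that $R=P^{ABC}$ satisfies (1). The relation $I$ is the *CIR* of $P$.

Formula (1) says exactly that $R$ has the marginals $P^{AC}$ and $P^{BC}$ and makes $A$ and $B$ conditionally independent given $C$. It prescribes $R$ on all boxes, so there is at most one such measure. There may be none [2].

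The *relative entropy* of two probability measures is $H(\pi,\rho)=\int\ln(d\pi/d\rho)\,d\pi$ if $\pi\ll\rho$, and $\infty$ otherwise. Since $t\ln t\ge-1/e$, the negative part of the integrand is always $\pi$-integrable. We need no other property of $H$.

*Definition 2.* The *multiinformation* of $S\subset N$ is

$$I_m[S]=H\Big(P^S,\prod_{i\in S}P^{\{i\}}\Big).$$

The *conditional mutual information* $I_c[A;B|C]$ is $H(P^{ABC},R)$ if the conditional product $R$ exists, and $\infty$ otherwise.

These definitions agree with those of [6], including the conventions for empty sets.

## 2. The conditional product and its density

Fix σ-finite measures $\mu_i$ on $X_i$ and put $\mu^S=\prod_{i\in S}\mu_i$. Whenever $P^S\ll\mu^S$, let $f_S$ be a finite nonnegative density, with $f_\emptyset=1$. In that case $P^T\ll\mu^T$ for every $T\subset S$ as well. Regarded as a function on $X_N$, each $f_S$ is positive $P$-almost surely. A quotient with zero denominator is read as 0.

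*Lemma 1.* If $P^{AC}\ll\mu^{AC}$ and $P^{BC}\ll\mu^{BC}$, then the conditional product for $(A,B|C)$ exists, and its density with respect to $\mu^{ABC}$ is

$$g=f_{AC}f_{BC}/f_C .$$

*Proof.* Put

$$
\alpha(z)=\frac{\int_F f_{AC}(x,z)\,d\mu^A(x)}{f_C(z)},\qquad
\beta(z)=\frac{\int_G f_{BC}(y,z)\,d\mu^B(y)}{f_C(z)}.
$$

By Tonelli's theorem, $\int_K\alpha\,dP^C=P^{AC}(F\times K)$ for every $K$. So $\alpha$ is a version of $P(F|\cdot)$, and likewise $\beta$ is a version of $P(G|\cdot)$. The same theorem gives

$$
\int_{F\times G\times K}g\,d\mu^{ABC}=\int_K\alpha\beta f_C\,d\mu^C=\int_K\alpha\beta\,dP^C .
$$

This is (1). Taking the whole spaces for $F,G,K$ shows that the total mass is 1. ∎

*Remark 1.* For finite spaces take the counting measures. Then $f_S$ is the marginal probability function. Lemma 1 reduces to the elementary facts that $g$ sums to 1 and that $I(A;B|C)$ means $f_{ABC}=g$.

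*Lemma 2.* If $P^{ABC}\ll\mu^{ABC}$, then the almost surely positive ratio

$$
r(A,B|C)=\frac{f_{AC}\,f_{BC}}{f_{ABC}\,f_C}\tag{2}
$$

has $P$-mean at most 1. It equals 1 almost surely iff $I(A;B|C)$ holds.

*Proof.* The ratio is $g/f_{ABC}$. Its mean is the integral of the probability density $g$ over the set $\{f_{ABC}>0\}$, hence at most 1.

The ratio equals 1 almost surely iff $g=f_{ABC}$ almost everywhere on that set. Both densities have integral 1, so this is equivalent to $g=f_{ABC}$ almost everywhere, that is, to $I(A;B|C)$. ∎

## 3. Multiinformation and conditional mutual information

*Proposition 1* ([6], Proposition 4). For every probability measure $P$ and all $D,E\subset N$, not necessarily disjoint,

$$
I_m[D\cup E]+I_m[D\cap E]=I_m[D]+I_m[E]+I_c[E\setminus D;\,D\setminus E\,|\,D\cap E].\tag{3}
$$

The value $\infty$ is allowed.

*Proof.* Put $A=E\setminus D$, $B=D\setminus E$, $C=D\cap E$. After passing to a marginal we may suppose that $N=ABC$. Choose $\mu_i=P^{\{i\}}$ and write $\mu=\mu^N$.

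If $P^{AC}\not\ll\mu^{AC}$ or $P^{BC}\not\ll\mu^{BC}$, then $P\not\ll\mu$, and both sides of (3) are infinite.

Otherwise Lemma 1 provides the conditional product $R=g\mu$. Since $g>0$ $P$-almost surely, $P\ll R$ is equivalent to $P\ll\mu$. If both conditions fail, both sides of (3) are again infinite. If both hold, then $f_N=g\cdot dP/dR$, and so $P$-almost surely

$$
\ln f_N+\ln f_C=\ln f_{BC}+\ln f_{AC}+\ln\frac{dP}{dR}.
$$

All five terms have $P$-integrable negative parts. We may therefore integrate term by term, which gives (3). ∎

## 4. Application to the characterization of CIR's

*Proposition 2.* Let $P$ have a density with respect to a product of σ-finite measures. (Every measure on a product of finite or countable spaces does.) Then (A.3) holds for all disjoint $A,B,C,D\subset N$.

*Proof.* The product of the ratios (2) belonging to the four statements on the left of (A.3) is, almost surely,

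$$
\frac{f_{ACD}f_{BCD}}{f_{ABCD}f_{CD}}\cdot
\frac{f_{AC}f_{AD}}{f_{ACD}f_{A}}\cdot
\frac{f_{BC}f_{BD}}{f_{BCD}f_{B}}\cdot
\frac{f_Af_B}{f_{AB}}
=\frac{f_{AC}f_{AD}f_{BC}f_{BD}}{f_{ABCD}f_{AB}f_{CD}} .
$$

Interchanging the pair $(A,B)$ with the pair $(C,D)$ leaves the last expression unchanged and swaps the two sides of (A.3). So the two sides have the same product of ratios.

Suppose that one side holds. By Lemma 2 this product is 1, so the ratios $r_1,\dots,r_4$ of the other side satisfy

$$
\frac{r_1+r_2+r_3+r_4}{4}\ \ge\ (r_1r_2r_3r_4)^{1/4}=1\qquad\text{almost surely.}
$$

The left member has mean at most 1, so equality holds almost surely. Equality of the arithmetic and geometric means forces $r_1=r_2=r_3=r_4=1$. By Lemma 2, the other side holds. ∎

Pearl's conjecture, as stated in [6], is that the CIR's of strictly positive measures on finite spaces are characterized by the following three properties:

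$$I(A;B|C)\Leftrightarrow I(B;A|C),\tag{A.1}$$

$$I(A;BC|D)\Leftrightarrow I(A;B|CD)\wedge I(A;C|D),\tag{A.2}$$

$$I(A;B|CD)\wedge I(A;C|BD)\Rightarrow I(A;BC|D).\tag{4}$$

*Consequence 1.* Some relation satisfying (A.1), (A.2) and (4) is not the CIR of any measure on finite spaces.

*Proof.* We use the example of [6]. On $N=\{a,b,c,d\}$ declare the following statements true, and no others:

- $I(a;b|cd)$, $I(c;d|a)$, $I(c;d|b)$, $I(a;b|\emptyset)$ and their mirror images under (A.1);
- all statements with an empty first or second argument.

Then (A.1) holds. If $A$, $B$ or $C$ is empty, (A.2) and (4) are trivial. If none is empty, both sides of (A.2) and the premise of (4) are false. Indeed, in a true statement with nonempty first and second arguments, these are singletons and the first determines the second.

So the relation has all three properties. It violates (A.3), because $I(c;d|\emptyset)$ is false. ∎

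## 5. The density assumption cannot be omitted

Proposition 1 holds for every measure, so one might expect the same of Proposition 2. That expectation is wrong.

*Proposition 3.* There are random elements $a,b,c,d$ of the Cantor space such that $I(a;b|cd)$, $I(c;d|a)$, $I(c;d|b)$ and $I(a;b|\emptyset)$ hold, but $I(c;d|\emptyset)$ does not.

The building block is a relabelling of the familiar example of two independent bits with their minimum and maximum (cf. [4]). It satisfies all the hypotheses except the first. We push this defect to infinity along a tree, a device familiar from entropy theory on free groups.

*Proof.* Let $W$ be the set of finite words of positive integers. The *children* of $w$ are $w1,w2,\dots$ Attach to each word six fair bits $x_w,y_w,u_w,v_w,s_w,t_w$, all independent. Call $w$ *dead* if $x=y=0$ at some proper prefix of $w$, and *live* otherwise. Define $a,b,c,d\in\{0,1\}^W$ by

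$$
(a_w,b_w,c_w,d_w)=
\begin{cases}
\big(x_w,\ y_w,\ x_w(1-y_w),\ y_w(1-x_w)\big)&\text{if $w$ is live},\\
\big(u_w,\ v_w,\ u_ws_w,\ v_wt_w\big)&\text{if $w$ is dead}.
\end{cases}
$$

The empty word is live. There $c$ and $d$ each equal 1 with probability $1/4$, but never simultaneously. So $I(c;d|\emptyset)$ fails.

a) Enumerate $W$ so that every word follows its proper prefixes. The bits of the earlier words decide whether $w$ is live. Given those bits, $a_w$ and $b_w$ are independent and fair in either case. Hence $I(a;b|\emptyset)$ holds.

b) Given the earlier bits and $a_w$, the variables $c_w$ and $d_w$ are independent; at a live word one of them is constant. The conditional law of $c_w$ is that of $a_w$ times a fair bit. The conditional law of $d_w$ depends only on $a_w$ and on whether $w$ is live.

At a live word, $x=y=0$ is equivalent to $a=d=0$. So $w$ is dead iff $a=d=0$ at some proper prefix. Consequently the joint probability function of $a,c,d$ on the first $n$ words is a function of $(a,c)$ times a function of $(a,d)$.

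Thus any two cylinder events of $c$ and of $d$ are conditionally independent given the first $n$ coordinates of $a$, for all large $n$. Martingale convergence and a monotone class argument give $I(c;d|a)$. The symmetry $x\leftrightarrow y$, $u\leftrightarrow v$, $s\leftrightarrow t$ gives $I(c;d|b)$.

c) Let $Z$ record the set of live words and the pairs $(x_w,y_w)$ at them. Then $Z$, $(u,s)$ and $(v,t)$ are independent. Moreover, $(a,c)$ is a function of $(Z,u,s)$, and $(b,d)$ is a function of $(Z,v,t)$. So $(a,c)$ and $(b,d)$ are conditionally independent given $Z$. The standard property (A.2) holds for arbitrary random elements ([1], Chapter 6). Applying it twice shows that $a$ and $b$ are conditionally independent given $(Z,c,d)$.

It remains to see that $Z$ is almost surely a measurable function of $(c,d)$. The children of a word are either all live or all dead. A live child never has $c=d=1$, whereas dead children have it independently with probability $1/16$. Almost surely, therefore, the children of a word are dead iff one of them has $c=d=1$. So $(c,d)$ determines the live words.

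At a live word with $c_w\ne d_w$ we have $(x_w,y_w)=(c_w,d_w)$. At any other live word, $(x_w,y_w)$ is $(0,0)$ or $(1,1)$ according as its children are dead or live. Hence $(c,d)$ determines $Z$, and $I(a;b|cd)$ follows. ∎

There is no conflict with [6], where (A.3) is derived for finite spaces. The example shows that the cancellation leading there from (3) to (A.3) can give a false conclusion when the multiinformation is infinite.
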